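\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Sig}{\mathsf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}

\title{Separated designs: Computational thresholds\\for projection factor recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the label of a point in $\R^d$ is determined, with a margin, by its projection onto an unknown $r$-dimensional subspace, and the rest of the point is independent noise.
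McWhirter, Mixon and Villar asked when this projection can be recovered, both information theoretically and computationally.
For Gaussian noise, we show that $O(d)$ samples suffice at every positive signal-to-noise ratio, whereas the cost of efficient recovery passes through infinitely many thresholds.
We identify these thresholds with the largest possible distances between two Gaussian designs.
Between thresholds, the sample exponent of our algorithm equals that of our statistical query and low-degree lower bounds.
The cost is nearly linear in $d$ when $\SNR>2$, and it is $d^{\Theta(r/\SNR)}$ when $\SNR$ is bounded below $2$.
We also determine the order of the exponent when the noise distribution is unknown.
\end{abstract}

\section{Introduction}

A sensor that only needs to classify a signal can take far fewer measurements than one that must reconstruct it~\cite{Davenport,Reboredo,BMR}.
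To make the most of this, one has to learn which measurements to take.
McWhirter, Mixon and Villar~\cite{MMV} modeled this task as \textbf{projection factor recovery}: the label of $x\in\R^d$ is $f(\Pi x)$, where both the function $f$ and the orthogonal projection $\Pi$ are unknown, and the goal is to find $\Pi$.
Writing $\mathcal{Z}(\mathcal{D})$ for the differences between differently labeled points of a data set $\mathcal{D}$, they considered the program
\begin{equation}
\label{eq.minrank}
\text{minimize}\quad\rank P\quad\text{subject to}\quad\|Pz\|\geq\Delta~~\forall z\in\mathcal{Z}(\mathcal{D}),\quad P^\top=P=P^2,
\end{equation}
along with a semidefinite relaxation called SqueezeFit.
Their main guarantee concerns finitely many signal points, each observed $b\gtrsim d$ times in Gaussian noise, and it requires a signal-to-noise ratio of order $\sqrt{\log b}$.
They also exhibited data, at every ratio below $2$, on which SqueezeFit needs superpolynomially many samples.
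This raises a basic question:
\begin{center}
\textit{How much noise can an efficient algorithm tolerate, and at what cost?}
\end{center}
Indeed, the first open problem in~\cite{MMV} is to determine when recovery is possible, computationally and information theoretically.
We address it in the following setting, where signal points need not be repeated.

\begin{problem}
\label{prob.pfr}
Let $\Pi$ be orthogonal projection onto an unknown subspace $T\subseteq\R^d$ with $1\leq\dim T\leq r$.
The \textbf{signal} is a random pair $(t,y)\in T\times[K]$ with $\|t\|\leq R$, whose support $\mathcal{D}_0$ contains at least two labels.
The \textbf{noise} $g\sim\mathcal{N}(0,\sigma^2(I-\Pi))$ is independent of the signal.
Estimate $\Pi$ from independent copies of $(x,y)$, where $x=t+g$.
\end{problem}

For a subspace $V\subseteq T$, let $\Delta(V):=\min_{z\in\mathcal{Z}(\mathcal{D}_0)}\|\Pi_Vz\|$ be the margin that survives projection onto $V$.
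Put $\Delta:=\Delta(T)$ and
\[
\Sig:=\min_{V\subsetneq T}\frac{\Delta^2-\Delta(V)^2}{\dim T-\dim V},
\qquad
\SNR:=\frac{\Sig}{\sigma^2}.
\]
Thus, each dimension of $T$ contributes at least $\Sig$ to the squared margin, and $\Sig>0$ precisely when no smaller subspace of $T$ preserves the margin.
This includes all finite $\Delta$-fixed signals in the sense of~\cite{MMV}.
When the shortest vectors of $\mathcal{Z}(\mathcal{D}_0)$ form an orthogonal basis of $T$ and its negation, we have $\Sig=\Delta^2/\dim T$, and our $\SNR$ agrees with the one in~\cite{MMV}.
All of our hard instances are of this kind.

The answer to Problem~\ref{prob.pfr} is governed by a geometric quantity.
A \textbf{$k$-design} is a compactly supported probability measure on $\R^m$ whose moments of degree at most $k$ are those of the standard Gaussian.
Define
\[
s_k(r):=\sup\Big\{\tfrac1m\dist(\supp\mu,\supp\nu)^2~:~1\leq m\leq r,\ \ \mu,\nu\text{ are $k$-designs on }\R^m\Big\}.
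\]
Our main result, Theorem~\ref{thm.main}, says that these numbers are the computational thresholds of Problem~\ref{prob.pfr}.
If $\SNR>s_k(r)$, then a polynomial-time algorithm recovers $\Pi$ from $O(d^{k/2}\log d)$ samples, for every signal.
Below $s_k(r)$, there are signals for which statistical query algorithms and low-degree polynomials need about $d^{(k+1)/2}$ samples.
By contrast, the intractable program~\eqref{eq.minrank} always succeeds with $O(d)$ samples.
Estimating $s_k(r)$ then gives the worst-case sample size for efficient recovery, up to logarithmic factors:
\begin{center}
\begin{tabular}{ll}
\hline
regime & samples\\
\hline
$\SNR>2$ & $d$\\
$\SNR\leq 2-\epsilon$ & $d^{\Theta_\epsilon(r/\SNR)}$\\
$r=1$ and $\SNR\to0$ & $d^{(\pi^2/4+o(1))/\SNR}$\\
\hline
\end{tabular}
\end{center}
In particular, the barrier at $2$ found in~\cite{MMV} is not special to SqueezeFit.
For $r\approx\log d$, it separates polynomial from quasi-polynomial complexity (Corollary~\ref{cor.two}).
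Finally, for independent noise of unknown distribution, Theorem~\ref{thm.general} gives recovery in time $d^{O(R\sqrt{r/\Sig})}$, and this exponent is also of optimal order in the same models.

The closest earlier lower bound is due to Bubeck, Lee, Price and Razenshteyn~\cite{BLPR}.
They applied the moment-matching method of~\cite{DKS} to two Gauss--Hermite rules, which gives $s_k(r)\gtrsim1/k$ in our notation.
That construction does not improve with $r$, and so it sees neither the factor $r$ in the exponent nor the threshold at $2$.
Random points and discrete Gaussians have been used to match moments in~\cite{DKPZ} and~\cite{BRST}, and singular hidden distributions are treated in~\cite{DKRS}.
On the algorithmic side, Vempala and Xiao~\cite{VX} recover a relevant subspace under the hypothesis that its moments are distinguishable from Gaussian ones.
Recent work on multi-index models~\cite{DIKZ,DIKR,DLB} finds new directions by conditioning on those already found, and~\cite{DLB} attains the sample size $d^{k/2}$ for an exponent $k$ determined by the link function.
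Those models take $x$ to be exactly Gaussian, which rules out a margin.
We combine their conditioning idea with the Stein vectors of non-Gaussian component analysis~\cite{Blanchard}, and we use a determinant potential to keep errors from compounding with the rank.

Section~2 estimates $s_k(r)$.
Section~3 relates these numbers to Problem~\ref{prob.pfr}, Section~4 treats unknown noise, and Section~5 lists what remains open.

\section{Model-free theory}

\subsection{The geometry of separated designs}

Unless stated otherwise, $c$ and $C$ denote positive universal constants that may change between occurrences.
Let $\gamma$ be the standard Gaussian measure, $\|\cdot\|_\gamma$ the norm of $L^2(\gamma)$, and $\{h_\alpha\}$ the orthonormal Hermite polynomials.
For $x\in\R^m$ and a probability measure $\mu$, put
\[
\Phi_k(x):=(h_\alpha(x))_{1\leq|\alpha|\leq k},
\qquad
\disc_k\mu:=\Big\|\int\Phi_k\,d\mu\Big\|.
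\]
Then $|\int q\,d\mu-\int q\,d\gamma|\leq\|q\|_\gamma\disc_k\mu$ whenever $\deg q\leq k$, and $k$-designs have $\disc_k\mu=0$.
In one variable, the three-term recurrence gives $|h_j(x)|\leq(1+|x|)^j$, and $|h_j(x)|\leq e^{x^2/4}$ by~\cite{Indritz}.
Hence,
\begin{equation}
\label{eq.pointwise}
1+\|\Phi_k(x)\|^2\leq\min\Big\{(m+1)^k(1+\|x\|)^{2k},\ 2^{m+k}e^{\|x\|^2/2}\Big\}.
\end{equation}
We also use hypercontractivity: $\|q\|_{L^a(\gamma)}\leq(a-1)^{(\deg q)/2}\|q\|_\gamma$ for $a\geq2$.

\begin{theorem}
\label{thm.designs}
For $k\geq2$ and $r\geq1$, the following hold.
\begin{itemize}
\item[(i)]
$s_k(r)\leq\bar s_k(r)$, where $\bar s_k(r):=2$ for $k<C$, and $\bar s_k(r):=2\big(1+c\sqrt{k/r}\big)^{-2}$ for $k\geq C$.
\item[(ii)]
$s_k(r)\geq2\big(1+C\sqrt{(k/r)\log(e+r/k)}\big)^{-2}$.
\item[(iii)]
$s_k(1)=(\pi^2/2+o(1))/k$ as $k\to\infty$.
\end{itemize}
\end{theorem}

In words, the first $o(r)$ thresholds all lie at $2-o(1)$, and $s_k(r)$ has order $r/k$ once $k\geq r$.
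Our algorithm needs a robust version of (i).
Let $\tau_k(r,s,R)$ be the largest $\tau\leq1$ such that
\[
\max\{\disc_k\mu,\disc_k\nu\}\geq\tau
\]
for every $1\leq m\leq r$ and all probability measures $\mu,\nu$ on the closed ball of radius $R$ in $\R^m$ whose supports are at distance at least $\sqrt{sm}$.

\begin{lemma}
\label{lem.tau}
If $s>s_k(r)$, then $\tau_k(r,s,R)>0$.
If $s>\bar s:=\bar s_k(r)$, then
\[
\tau_k(r,s,R)\geq\frac{s-\bar s}{2(7+s)7^{k/2}}.
\]
\end{lemma}

\begin{proof}
The admissible pairs $(\mu,\nu)$ form a weakly compact set on which $\disc_k$ is continuous.
This gives the first claim.

For the second, we use a polynomial certificate, as in Tiet\"av\"ainen's bound on the covering radius~\cite{Tietavainen}.
Put $a:=m/2$ and $\xi:=\|x-x'\|^2/4$.
Under $\gamma\otimes\gamma$, the variable $\xi$ has the gamma distribution of shape $a$.
We claim there is a polynomial $q$ with
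\begin{equation}
\label{eq.laguerre}
2+4\deg q\leq k,\qquad\E q(\xi)^2=1,\qquad\E\,\xi q(\xi)^2\leq\bar sa/2.
\end{equation}
If $\bar s=2$, take $q=1$.
Otherwise, we may assume $\ell:=\lfloor k/12\rfloor\geq288$.
If $(c_j)$ are the coefficients of $q$ in the orthonormal Laguerre basis, then the three-term recurrence gives
\[
\E\,\xi q(\xi)^2=\sum_{j\geq0}\big(\sqrt{j+a}\,c_j-\sqrt{j+1}\,c_{j+1}\big)^2.
\]
Let $(c_j)$ be the unit vector proportional to $\sin(\pi(j-\ell)/(2\ell))$ for $\ell\leq j\leq3\ell$, and zero elsewhere.
Then $\sum_j(c_j-c_{j+1})^2\leq(\pi/(2\ell))^2$.
Write the $j$th term in parentheses as $(\sqrt{j+a}-\sqrt{j+1})c_j+\sqrt{j+1}(c_j-c_{j+1})$.
Since $a\geq1/2$, we have $|\sqrt{j+a}-\sqrt{j+1}|\leq\sqrt{\ell+a}-\sqrt\ell$ for $j\geq\ell$.
With $u:=\ell/a$, the triangle inequality gives
\[
\big(\E\,\xi q(\xi)^2/a\big)^{1/2}\leq\sqrt{1+u}-\sqrt u+\frac{3}{\sqrt{\ell a}}.
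\]
The right-hand side is at most $1-\sqrt u/4$ if $u\leq1$, and at most $\min\{3/4,7/\sqrt u\}$ if $u\geq1$.
In both cases, it is at most $(1+\sqrt u/28)^{-1}$.
Since $u\geq2\ell/r$, this proves~\eqref{eq.laguerre}.

Now $F(x,x'):=(\|x-x'\|^2/m-s)q(\xi)^2$ has degree at most $k$.
It is nonnegative on the support of $\mu\otimes\nu$, and its Gaussian mean is at most $\bar s-s$.
H\"older's inequality and hypercontractivity give $\|F\|_\gamma\leq(7+s)7^{k/2}$.
If both discrepancies are at most $\tau\leq1$, then $\disc_k(\mu\otimes\nu)^2\leq(1+\tau^2)^2-1\leq4\tau^2$.
Therefore, $s-\bar s\leq2\tau\|F\|_\gamma$.
\end{proof}

\subsection{Conditions for supporting a design}

\begin{definition}
Given $k$, a compact set $A\subseteq\R^m$ is \textbf{$\delta$-rich} if $\conv\Phi_k(A)$ contains the ball of radius $\delta$ about the origin.
\end{definition}

A rich set supports a $k$-design, and it has room to compensate for a small amount of mass placed elsewhere.

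\begin{lemma}
\label{lem.rich}
Let $\mu$ be a probability measure on $\R^m$.
\begin{itemize}
\item[(i)]
If $\disc_{4k}\mu\leq100^{-k}$, then $A:=\{x\in\supp\mu:\|x\|\leq10\sqrt{m+8k}\}$ is $100^{-k}$-rich.
\item[(ii)]
If $\mu$ is a $k$-design, then every compact neighborhood $A$ of $\supp\mu$ is $\delta$-rich for some $\delta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i)
Put $\delta:=100^{-k}$.
Since $\int\|x\|^{8k}d\gamma\leq(m+8k)^{4k}$, we have $\int\|x\|^{4k}d\mu\leq2(m+8k)^{2k}$, and so $\mu(A^c)\leq2\delta^2$.
If $A$ is not $\delta$-rich, then some polynomial $q$ of degree at most $k$ satisfies $\int q\,d\gamma=0$, $\|q\|_\gamma=1$, and $q<\delta$ on $A$.
Hypercontractivity gives $\|q^2\|_\gamma\leq3^k$ and $\|q^4\|_\gamma\leq49^k$, whence
\[
\tfrac12\leq\int q^2d\mu\leq2,\qquad\int q^4d\mu\leq2\cdot9^k.
\]
By Cauchy--Schwarz, $\int q_+d\mu\leq\delta+\sqrt{2\mu(A^c)}\leq3\delta$.
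Thus, $\int|q|\,d\mu=2\int q_+d\mu-\int q\,d\mu\leq7\delta$.
H\"older's inequality now produces a contradiction:
\[
\frac18\leq\Big(\int q^2d\mu\Big)^3\leq\Big(\int|q|\,d\mu\Big)^2\int q^4d\mu\leq98\cdot(9\cdot10^{-4})^k<\frac18.
\]

(ii)
Otherwise, some nonzero $q$ of degree at most $k$ has Gaussian mean zero and is nonpositive on $A$.
Consider
\[
u(v,\theta):=\int q(v+\sqrt\theta x)\,d\gamma(x)=\int q(v+\sqrt\theta x)\,d\mu(x).
\]
The first expression shows that $u$ is a polynomial solution of the heat equation with $u(0,1)=0$.
The second shows that $u\leq0$ near $(0,1)$.
By the strong maximum principle, $u$ vanishes on an open set, and hence everywhere.
Then $q=u(\cdot,0)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.designs}]
Part (i) follows from the second claim of Lemma~\ref{lem.tau}.

(ii)
Put $\delta:=100^{-k}$.
By Lemma~\ref{lem.rich}(i), it suffices to find two well-separated measures on $\R^r$ with $\disc_{4k}\leq\delta$.
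We give one construction for small $k/r$ and another for the remaining range.

First, let $\mu$ be the empirical measure of $N:=3\delta^{-2}\binom{r+4k}{4k}$ independent Gaussian points.
Then $\E(\disc_{4k}\mu)^2\leq\delta^2/3$.
For $0<\beta<1$, let $O$ be the union of the open balls of radius $\sqrt{2(1-\beta)r}$ about these points.
The lower tail bound for $\chi^2_r$ gives $\E\gamma(O)\leq Ne^{-r\beta^2/4}$.
This is at most $\delta^2/6$ if
\[
\beta=C\sqrt{(k/r)\log(e+r/k)}.
\]
By Markov's inequality, some outcome has $\disc_{4k}\mu\leq\delta$ and $\gamma(O)\leq\delta^2/2$.
Let $\nu$ be $\gamma$ conditioned on $O^c$.
By Bessel's inequality, $(\disc_{4k}\nu)^2\leq\gamma(O)/(1-\gamma(O))\leq\delta^2$.
Hence, $s_k(r)\geq2(1-\beta)\geq2(1+\beta)^{-2}$ whenever $\beta\leq1/2$.

In the remaining range, $k\geq cr$, and so it is enough to prove $s_k(r)\geq cr/(r+k)$.
Put $\ell:=C\sqrt{r+k}$.
By the Minkowski--Hlawka theorem, some lattice $\Gamma\subseteq\R^r$ has minimum distance $\ell$ and determinant at most $(C\ell/\sqrt r)^r$.
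Let $\Lambda:=2\pi\Gamma^*$.
By volume comparison, some point lies at distance at least $c\sqrt r(\det\Lambda)^{1/r}\geq cr/\ell$ from $\Lambda$, so two cosets of $\Lambda$ are this far apart.
On a coset $v+\Lambda$, let $\tilde\mu$ give each point the mass $\det\Lambda$ times the Gaussian density.
Poisson summation gives
\[
\int h_\alpha\,d\tilde\mu=\sum_{\omega\in\Gamma}e^{-\mathrm{i}\langle\omega,v\rangle}\frac{(\mathrm{i}\omega)^\alpha}{\sqrt{\alpha!}}e^{-\|\omega\|^2/2}.
\]
The term $\omega=0$ equals $\int h_\alpha\,d\gamma$.
Viewed as a vector indexed by $|\alpha|\leq4k$, any other term has squared norm $e^{-\|\omega\|^2}\sum_{j\leq4k}\|\omega\|^{2j}/j!\leq2^{4k}e^{-\|\omega\|^2/2}$.
At most $(2j+3)^r$ points of $\Gamma$ have norm less than $(j+1)\ell$, and so these terms have total norm at most
\[
4^k\sum_{j\geq1}(2j+3)^re^{-j^2\ell^2/4}\leq\delta/2.
\]
After normalizing $\tilde\mu$, we obtain $\disc_{4k}\leq\delta$ on each coset, as required.

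(iii)
For the upper bound, let $\mu,\nu$ be $k$-designs on $\R$ and put $\ell:=\lfloor k/2\rfloor$.
Since $\nu$ has second moment $1$, its support contains some $x_0\in[-1,1]$.
Uniformly on $[-2,2]$, a multiple of $e^{-x^2/4}h_\ell(x)$ equals $\cos(\sqrt\ell x-\ell\pi/2)+o(1)$; see~\cite[Section~8.22]{Szego}.
Hence, some linear combination $q$ of $h_\ell$ and $h_{\ell-1}$ satisfies $e^{-x^2/4}q(x)=\cos(\sqrt\ell(x-x_0))+o(1)$ there.
It therefore has zeros $x_\pm=x_0\pm(\pi/2+o(1))/\sqrt\ell$.
Write $q=(x-x_-)(x-x_+)\tilde q$.
Since $\deg\tilde q\leq\ell-2$,
\[
\int(x-x_-)(x-x_+)\tilde q^2\,d\mu=\int q\tilde q\,d\gamma=0,
\qquad
\int\tilde q^2\,d\mu=\int\tilde q^2\,d\gamma>0.
\]
Thus, $\supp\mu$ meets $[x_-,x_+]$, and so $s_k(1)\leq(\pi^2/4+o(1))/\ell$.

For the lower bound, fix a small $\epsilon>0$, and put $\Omega:=\sqrt{2k}/(1-\epsilon)$ and $a:=2\pi/\Omega$.
Let $A$ consist of the points within $\epsilon a$ of $v+a\mathbb{Z}$.
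We claim that $0\in\conv\Phi_k(A)$ for large $k$.
Taking $v=0$ and $v=a/2$ then gives $s_k(1)\geq(1/2-2\epsilon)^2a^2$, which suffices.

If the claim fails, then some nonzero $q$ of degree at most $k$ has Gaussian mean zero and is nonpositive on $A$.
Scale $F:=qe^{-x^2/2}$ to have unit norm in $L^2(\R)$.
Both $F$ and its unitary Fourier transform are unit combinations of the Hermite functions $\varphi_0,\ldots,\varphi_k$.
These are bounded by $1$ and satisfy $\varphi_j''=(x^2-2j-1)\varphi_j$.
Comparison with a decaying exponential then gives $|\hat F(\omega)|\leq\sqrt{k+1}\,e^{-c_\epsilon\omega^2}$ for $|\omega|\geq\Omega$.
Expand $\mathbf{1}_A$ in its Fourier series, whose frequencies lie in $\Omega\mathbb{Z}$.
Since $\hat F(0)=0$, we find that $\int_A|F|=|\int_AF|$ is exponentially small in $k$.
So is $\int_AF^2$, because $|F|\leq\sqrt{k+1}$.
On the other hand, $F$ is $o(1)$-close in $L^2$ to a function with spectrum in $[-\Omega,\Omega]$.
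The Logvinenko--Sereda theorem~\cite{Kovrijkine} states that every such function has at least a fraction $c'_\epsilon>0$ of its squared norm on $A$.
This is a contradiction.
\end{proof}

Note that the bound in (ii) is witnessed by $100^{-k}$-rich subsets of the ball of radius $10\sqrt{r+8k}$ in $\R^r$.
We now turn rich sets into signals.

\begin{lemma}
\label{lem.gadget}
Suppose $A_1,A_2\subseteq\R^m$ are $\delta$-rich with $\delta\leq1$, lie in the ball of radius $R_0$, and are at distance greater than $\Delta$.
Then there is a signal on $\R^m$ with two equally likely classes and $R\leq9R_0$ such that each class is a $k$-design and the shortest vectors of $\mathcal{Z}(\mathcal{D}_0)$ are $\pm\Delta e_1,\ldots,\pm\Delta e_m$.
In particular, $\Sig=\Delta^2/m$.
The endpoints of these vectors are atoms of mass at least $\delta e^{-C(m+k+R_0^2)}$.
\end{lemma}

\begin{proof}
Pick $v$ of norm $R_0+3\Delta$.
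Let $\omega_1$ be the point mass at $v$, and let $\omega_2$ be uniform on $\{v+\Delta e_i\}_{i\in[m]}$.
Since $\Delta<2R_0$, these points have norm at most $9R_0$, and~\eqref{eq.pointwise} bounds $\|\Phi_k\|$ on them by $H:=e^{C(m+k+R_0^2)}$.
By richness, some probability measure $\mu_i$ on $A_i$ satisfies $\int\Phi_k\,d\mu_i=-(\delta/H)\int\Phi_k\,d\omega_i$.
Give class $i$ the distribution $(H\mu_i+\delta\omega_i)/(H+\delta)$.
To compute $\Sig$, note that for every subspace $W$, some $i$ has $\|\Pi_We_i\|^2\geq\dim W/m$.
Taking $W=V^\perp$ gives $\Sig\geq\Delta^2/m$, and $V=\{0\}$ gives equality.
\end{proof}

\section{Projection factor recovery with Gaussian noise}

Throughout this section, we scale so that $\sigma=1$.
We say the signal is \textbf{fixed} if its distribution in orthonormal coordinates on $T$ does not depend on $d$.
Implicit constants may then depend on the signal.
We start with the information-theoretic question, which has a short answer.

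\begin{theorem}
\label{thm.info}
Fix $\epsilon\in(0,1)$ and a signal with $\SNR>0$.
Given $O(d)$ samples, with probability at least $0.9$, every minimizer $P$ of~\eqref{eq.minrank} satisfies $\|P-\Pi\|<\epsilon$.
\end{theorem}

\begin{proof}
Since $\Pi$ is feasible, we need only exclude projections $P$ with $\rank P\leq\dim T$ and $\|P-\Pi\|\geq\epsilon$.
Write $P=AA^\top$ with $A^\top A=I$, and let $H$ be the restriction of $A^\top$ to $T$.
Then $H$ is a contraction that maps some unit vector to a vector of norm at most $\sqrt{1-\epsilon^2}$.
Such matrices form a compact set that does not depend on $d$.

For two independent samples, $A^\top(x-x')$ is the sum of $H(t-t')$ and an independent $\mathcal{N}(0,2(I-HH^\top))$ vector.
Put $V:=\ker(I-H^\top H)\subsetneq T$.
The Gaussian vector has full support in $(HV)^\perp$, while the component of $Hz$ in $HV$ has norm $\|\Pi_Vz\|$.
Since $\Delta(V)<\Delta$, the event
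\[
\{y\neq y',\ \|A^\top(x-x')\|<\Delta\}
\]
has positive probability.
This probability is lower semicontinuous in $H$, so it is bounded away from zero.
As $A$ varies, these events have VC dimension $O(dr)$ by Warren's bound on sign patterns.
By the epsilon-net theorem (see~\cite{Matousek} for both results), $O(d)$ independent pairs hit all of them with probability at least $0.9$.
\end{proof}

For computational lower bounds, we use two standard models.
A \textbf{statistical query algorithm}~\cite{Kearns} with \textbf{sample size} $n\geq1$ adaptively chooses functions $\phi$ with $|\phi|\leq1$ and receives $\E\phi(x,y)$ up to an adversarial error of $n^{-1/2}$.
For the \textbf{low-degree} model~\cite{KWB}, let $\mathbb{P}_0$ be the distribution in which $x\sim\mathcal{N}(0,I)$ is independent of a uniform $y\in[2]$.
The \textbf{degree-$D$ advantage} is the supremum of $|\E F-\E_0F|/\sqrt{\operatorname{Var}_0F}$ over nonconstant functions $F$ of $n$ samples that are polynomials of degree at most $D$ in the $x$'s.
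Here, $\E$ also averages over a uniformly random embedding of the signal in $\R^d$.

\begin{theorem}[main result]
\label{thm.main}
Fix $r\geq1$ and $k\geq2$.
\begin{itemize}
\item[(i)]
For every fixed signal with $\SNR>s_k(r)$, a polynomial-time algorithm takes $O(\epsilon^{-2}d^{k/2}\log d)$ samples and, with probability at least $0.9$, returns a projection $P$ with $\|P-\Pi\|\leq\epsilon$.
\item[(ii)]
For every $0<s<s_k(r)$, there is a fixed signal with $\SNR=s$ for which recovery by $d^{O(1)}$ statistical queries requires sample size $\Omega((d/\log d)^{(k+1)/2})$.
Moreover, the degree-$D$ advantage is $o(1)$ whenever $n=o((d/D)^{(k+1)/2})$.
\end{itemize}
\end{theorem}

Thus, the upper and lower bounds both have exponent $k/2$ when $s_k(r)<\SNR<s_{k-1}(r)$, and the table in the introduction follows from Theorem~\ref{thm.designs}.
The algorithm is given $\sigma$ and a few numerical bounds, but neither $f$ nor the signal distribution.
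We will prove versions of (i) and (ii) in which every parameter may grow with $d$.

\begin{definition}
\label{def.regular}
Given $s,\zeta,p>0$, put $\eta:=\zeta/(56R)$, and call $(t_0,y_0)\in\mathcal{D}_0$ \textbf{heavy} if $\Pr(y=y_0,\|t-t_0\|\leq\eta)\geq p$.
The signal is \textbf{$(s,\zeta,p)$-regular} if for every $V\subsetneq T$, there are heavy points $(t_1,y_1)$ and $(t_2,y_2)$ with $y_1\neq y_2$ and
\[
\|\Pi_V(t_1-t_2)\|^2\leq\Delta^2-(s+\zeta)(\dim T-\dim V).
\]
We call these points \textbf{witnesses} for $V$.
\end{definition}

By compactness of $\mathcal{D}_0$, every signal with $\Sig\geq s+\zeta$ is $(s,\zeta,p)$-regular for some $p>0$.
If the signal is uniform on $a$ points, as in~\cite{MMV}, then one may take $p=1/a$.

\begin{theorem}
\label{thm.alg}
Let $k\geq2$, $R\geq2$, $s>s_k(r)$, $\zeta,\epsilon\in(0,1]$, and $0<\tau\leq\tau_k(r,s,R)$.
For every $(s,\zeta,p)$-regular signal, the algorithm below takes
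\[
n=(rR)^{O(k)}(p\tau\zeta)^{-O(1)}\epsilon^{-2}d^{k/2}\log d
\]
samples, runs in time $n^{O(1)}$, and with probability at least $0.9$ returns a projection $P$ with $\|P-\Pi\|\leq\epsilon$.
The implicit constants are universal.
\end{theorem}

Here and below, running time counts real arithmetic operations and eigendecompositions.

\begin{theorem}
\label{thm.lower}
Consider a signal with two equally likely classes, each of which is a $k$-design in the ball of radius $R$ in $\R^m$, where $m\leq r$.
Embed it in $\R^d$ by a uniformly random isometry.
\begin{itemize}
\item[(i)]
Suppose a statistical query algorithm makes $Q$ queries with sample size
\[
n\leq e^{-C(m+k+R^2)}\Big(\frac{d}{m^2+k+\log Q}\Big)^{(k+1)/2}
\]
and returns a projection $P$ of rank at most $r$.
Then for some valid oracle, $\tr(P\Pi)\leq10r^2/d$ with probability at least $0.8$.
\item[(ii)]
The squared degree-$D$ advantage is at most $\sum_{j>k}\big(2me^{R^2/2}n^{1/(k+1)}\sqrt{8(m^2+D)/d}\big)^j$, provided $d\geq16m$.
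\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Part (i) follows from Theorem~\ref{thm.alg} and Lemma~\ref{lem.tau}.
For (ii), pick $m\leq r$ and two $k$-designs on $\R^m$ at distance greater than $\sqrt{sm}$.
Small neighborhoods of their supports are rich by Lemma~\ref{lem.rich}(ii).
Now apply Lemma~\ref{lem.gadget} with $\Delta=\sqrt{sm}$, followed by Theorem~\ref{thm.lower}.
\end{proof}

\begin{corollary}[the threshold at $2$]
\label{cor.two}
Fix $s>0$, $\zeta,\epsilon\in(0,1/2]$, and a large enough constant $C$.
Consider $(s,\zeta,p)$-regular signals with $R,1/p\leq d^{C}$.
\begin{itemize}
\item[(i)]
If $s>2$, then $\Pi$ can be recovered to accuracy $\epsilon$ in time $d^{O(1)}$, whatever its rank.
\item[(ii)]
If $s+\zeta<2$ and $r=\lceil\log d\rceil$, then time $d^{O(\log d)}$ suffices, and every statistical query algorithm needs $\max\{n,Q\}\geq d^{\Omega(\log d)}$.
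\end{itemize}
\end{corollary}

\begin{proof}
For the upper bounds, use Theorem~\ref{thm.alg} and the explicit bound in Lemma~\ref{lem.tau}, with $k=2$ and $k=O(r/s)$, respectively.
For the lower bound, let $k$ be a sufficiently small multiple of $r$.
The proof of Theorem~\ref{thm.designs}(ii) gives $100^{-k}$-rich sets of radius $O(\sqrt r)$ at distance greater than $\sqrt{(s+\zeta)r}$.
Lemma~\ref{lem.gadget} turns them into a regular signal with $p=e^{-O(r)}$, and Theorem~\ref{thm.lower}(i) applies.
\end{proof}

\subsection{The algorithm}

Suppose we have found part of $T$.
If we condition on the known coordinates being near those of two witnesses, then the margin forces the two classes apart in the remaining coordinates.
Above the threshold, they cannot both have Gaussian moments.
To make this precise, fix a smooth $\chi\colon[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,3]$, $\chi=0$ on $[4,\infty)$, and $|\chi'|\leq2$.
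Given a projection $P$ and a center $v\in\R^d$, put
\[
w_v(x):=\chi(\|P(x-v)\|/\eta).
\]

\begin{lemma}
\label{lem.fibers}
Suppose the signal is $(s,\zeta,p)$-regular, and $P$ is a projection with $\rank P<\dim T$ and $\|(I-\Pi)P\|\leq\delta\leq\eta/(2R)$.
Put $V:=\Pi(\operatorname{im}P)$ and $W:=T\cap\ker P$.
Then $T$ is the orthogonal sum of $V$ and $W$, and $\|P-\Pi_V\|\leq\delta$.

Furthermore, let $(t_1,y_1),(t_2,y_2)$ be witnesses for $V$, and suppose $\|P(v_i-t_i)\|\leq2\eta$.
Then each weight $\mathbf{1}_{y=y_i}w_{v_i}(t)$ has mean at least $p$.
If $\mu_i$ is the distribution of $\Pi_Wt$ under this weight, normalized, then the supports of $\mu_1$ and $\mu_2$ are at distance at least $\sqrt{s\dim W}$.
\end{lemma}

\begin{proof}
A vector in $T$ is orthogonal to $V$ if and only if it is orthogonal to $\operatorname{im}P$.
Since $\zeta\leq\Delta^2\leq4R^2$, we have $\delta<1$.
Hence, $\dim V=\rank P$, and $\|P-\Pi_V\|=\|(I-\Pi_V)P\|=\|(I-\Pi)P\|$.

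The $i$th weight equals $1$ whenever $y=y_i$ and $\|t-t_i\|\leq\eta$, so its mean is at least $p$.
Wherever it is positive, $\|\Pi_V(t-t_i)\|\leq6\eta+2R\delta\leq7\eta$.
Consider points $(t,y_1),(t',y_2)\in\mathcal{D}_0$ at which the respective weights are positive.
Since differences of signal points have norm at most $2R$,
\[
\|\Pi_V(t-t')\|^2\leq\|\Pi_V(t_1-t_2)\|^2+14\eta\cdot4R\leq\Delta^2-s\dim W.
\]
The result follows from $\|t-t'\|\geq\Delta$.
\end{proof}

For a function $\psi(x,y)$ that is smooth in $x$, with $\psi$ and its gradient of polynomial growth, define the \textbf{Stein vector}
\[
\beta(\psi):=\E\big[x\psi(x,y)-\nabla_x\psi(x,y)\big].
\]
Integration by parts in $g$ shows that $\beta(\psi)\in T$ for every such $\psi$, as observed in~\cite{Blanchard}.
This holds even when $\psi$ is built from an inaccurate estimate of $\Pi$.

Set
\begin{gather*}
L_0:=\big(\sqrt{r+1}\,(1+R)\big)^k,\qquad
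M:=\lceil4/p\rceil,\qquad
L:=\sqrt M\,L_0\big(\sqrt k+2/\eta\big),\\
\theta:=\frac{(p\tau)^2}{12},\qquad
\delta:=\min\Big\{\epsilon,\frac{p\tau\eta}{4\sqrt rL_0}\Big\},\qquad
J:=\big\lceil Cr\log(2rL^2/\theta)\big\rceil.
\end{gather*}
Starting from $\hat\Sigma_0=0$, perform the following for $i=0,\ldots,J-1$, using fresh samples each time.
\begin{itemize}
\item[(a)]
Let $P=P_i$ project onto the eigenvectors of $\hat\Sigma_i$ with eigenvalue at least $\theta$.
\item[(b)]
Draw $M$ samples $(v_j,a_j)$ to serve as centers and labels.
Define $G_i:=\sum_\psi\beta(\psi)\beta(\psi)^\top$, where
\[
\psi(x,y)=\mathbf{1}_{y=a_j}w_{v_j}(x)h_\alpha((I-P)x),\qquad j\in[M],\quad|\alpha|<k,
\]
and the $h_\alpha$ are Hermite polynomials on $\ker P$.
\item[(c)]
Compute a symmetric estimate $\hat G_i$ with $\|\hat G_i-G_i\|\leq\delta\theta/J$, and put $\hat\Sigma_{i+1}:=\hat\Sigma_i+\hat G_i$.
\end{itemize}
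Finally, return a $P_i$ of largest rank.
The matrix $G_i$ does not depend on the choice of orthonormal coordinates on $\ker P$.
Step (c) is handled by the following lemma, which we prove after the theorem.

\begin{lemma}
\label{lem.estimate}
We have $\tr G_i\leq L^2$.
For $\epsilon'\in(0,1)$, one can estimate $G_i$ to within $\epsilon'$ in operator norm, with probability at least $1-1/(20J)$, from $C\sqrt M(2d)^{k/2}L^4\epsilon'^{-2}\log(2dJ)$ samples and in time polynomial in this number.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.alg}]
The sample size and running time follow from Lemma~\ref{lem.estimate}, and all estimates succeed with probability at least $0.95$.
Put $\Sigma_i:=\sum_{j<i}G_j$, which is positive semidefinite with column space in $T$.
If the first $i$ estimates succeed, then $\|\hat\Sigma_i-\Sigma_i\|\leq\delta\theta$, and so
\[
\|(I-\Pi)P_i\|\leq\|(I-\Pi)\hat\Sigma_i\|/\theta\leq\delta.
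\]
In particular, $\rank P_i\leq\dim T$, and equality implies $\|P_i-\Pi\|\leq\epsilon$.
It remains to show that equality occurs.

Suppose $\rank P_i<\dim T$, and use the notation of Lemma~\ref{lem.fibers} with $P=P_i$.
Since $\E\|Pg\|^2\leq r\delta^2\leq\eta^2/16$, a sample $(v,a)$ satisfies $a=y_1$ and $\|P(v-t_1)\|\leq2\eta$ with probability at least $p/2$.
The same holds for the second witness.
Thus, conditionally on the past, step (b) draws such a center for both witnesses with probability at least $1/2$.
Call the round \emph{good} in this case.

In a good round, Lemma~\ref{lem.fibers} and the definition of $\tau$ provide a center $(v,a)$ with
\[
\big\|\E[\mathbf{1}_{y=a}w_v(t)\Phi_k(\Pi_Wt)]\big\|\geq p\tau.
\]
We have $\Pi_Wx=\Pi_Wt$, and $\|\Phi_k(\Pi_Wt)\|\leq L_0$ by~\eqref{eq.pointwise}.
Replacing $w_v(t)$ by $w_v(x)$ therefore changes the left-hand side by at most $2L_0\sqrt r\delta/\eta\leq p\tau/2$.
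Choose coordinates on $\ker P$ that extend coordinates on $W$.
The weight $w_v$ is constant along $\ker P$, and $x_lh_\alpha-\partial_lh_\alpha=\sqrt{\alpha_l+1}\,h_{\alpha+e_l}$.
It follows that
\[
\tr(\Pi_WG_i)\geq\big\|\E[\mathbf{1}_{y=a}w_v(x)\Phi_k(\Pi_Wx)]\big\|^2\geq(p\tau/2)^2=3\theta.
\]
Since $W\subseteq\ker P_i$, the compression of $\theta I+\Sigma_i$ to $W$ is at most $3\theta I$.
This implies $(\theta I+\Sigma_i)^{-1}\succeq\Pi_W/(3\theta)$, and so
\[
\frac{\det(I+\Sigma_{i+1}/\theta)}{\det(I+\Sigma_i/\theta)}\geq1+\tr\big((\theta I+\Sigma_i)^{-1}G_i\big)\geq2.
\]
The determinant never decreases, and it is at most $(1+JL^2/\theta)^r<2^{J/4}$.
Hence, fewer than $J/4$ rounds are good.
By Hoeffding's inequality, the probability that all estimates succeed, all $P_i$ have deficient rank, and so few rounds are good is at most $e^{-J/8}\leq0.05$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.estimate}]
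Let $Z$ be the random $d\times N$ matrix with columns $x\psi-\nabla_x\psi$, where $N\leq M(2d)^{k-1}$.
Put $B:=\E Z$, so that $G_i=BB^\top$.
We first show that every $d\times N$ matrix $X$ satisfies
\begin{equation}
\label{eq.second}
\E\langle X,Z\rangle^2\leq L^2\|X\|_F^2.
\end{equation}
The columns of $X$ are the Hermite coefficients of $\R^d$-valued polynomials $q_1,\ldots,q_M$ of degree less than $k$.
We have $\sum_j\|q_j\|_\gamma^2=\|X\|_F^2$ and
\[
\langle X,Z\rangle=\sum_{j\in[M]}\mathbf{1}_{y=a_j}\Big(w_{v_j}\cdot\big(\langle x,q_j\rangle-\operatorname{div}q_j\big)-\langle\nabla w_{v_j},q_j\rangle\Big).
\]
The map $q\mapsto\langle x,q\rangle-\operatorname{div}q$ is adjoint in $L^2(\gamma)$ to the gradient on polynomials of degree at most $k$, and so it has norm at most $\sqrt k$.
Also, every polynomial $q$ of degree at most $k$ satisfies $\E q(t+g)^2\leq L_0^2\|q\|_\gamma^2$, as one sees by applying~\eqref{eq.pointwise} on $T$ for each fixed $g$.
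Since $\|\nabla w_{v_j}\|\leq2/\eta$, the $j$th summand has $L^2$ norm at most $L_0(\sqrt k+2/\eta)\|q_j\|_\gamma$.
This proves~\eqref{eq.second}, and taking $X=B$ gives $\tr G_i=\|B\|_F^2\leq L^2$.

Let $B_1,B_2$ be independent averages of $n_0:=\lceil\sqrt M(2d)^{k/2}\rceil$ copies of $Z$.
Note that $n_0\geq\max\{d,\sqrt{dN}\}$.
For a unit vector $u$, put $b:=B_2^\top u$.
Applying~\eqref{eq.second} coordinate by coordinate gives
\[
\E\|Bb\|^2\leq L^4,\qquad
\E\|b\|^2\leq L^2\Big(1+\frac N{n_0}\Big),\qquad
\E\big[\|B_1b\|^2\,\big|\,b\big]\leq\|Bb\|^2+\frac{dL^2}{n_0}\|b\|^2.
\]
Hence, $\E\|B_1B_2^\top u\|^2\leq3L^4$.
The symmetric part $Y$ of $B_1B_2^\top$ therefore satisfies $\E Y=G_i$ and $\|\E Y^2\|\leq3L^4$.

We finish by spectral truncation, following~\cite{Minsker}.
Clip the eigenvalues of $Y$ to $[-H,H]$, where $H:=6L^4/\epsilon'$.
The change in $Y$ lies between $-Y^2/H$ and $Y^2/H$, so the mean moves by at most $\epsilon'/2$.
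By the matrix Bernstein inequality~\cite{Tropp}, the average of $CL^4\epsilon'^{-2}\log(2dJ)$ independent clipped copies is within $\epsilon'/2$ of its mean with the required probability.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Let $U\in\R^{d\times m}$ be the random isometry, and let $\mathbb{P}_U$ be the resulting distribution of $(x,y)$.
For a distribution of $x$, define symmetric tensors $A_j$ by
\[
\E e^{\langle v,x\rangle-\|v\|^2/2}=\sum_{j\geq0}\frac{\langle A_j,v^{\otimes j}\rangle}{\sqrt{j!}},
\qquad\text{so that}\qquad
\|A_j\|_F^2=\sum_{|\alpha|=j}(\E h_\alpha)^2.
\]
If $A_j$ are the tensors of one class of the signal on $\R^m$, then that class of $\mathbb{P}_U$ has tensors $U^{\otimes j}A_j$.
These vanish for $1\leq j\leq k$.
For two isometries, put $\rho:=\|U^\top U'\|$.
Since $|h_\alpha(t)|\leq e^{R^2/4}$,
\begin{equation}
\label{eq.overlap}
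|\langle U^{\otimes j}A_j,U'^{\otimes j}A_j\rangle|\leq e^{R^2/2}\binom{m+j-1}{j}\rho^j.
\end{equation}

Next, we bound $\rho$ for fixed $U$ and uniform $U'$, assuming $d\geq16m$.
We have $1-\rho^2\geq\det(U'^\top(I-UU^\top)U')$.
This determinant has Wilks' distribution~\cite{Muirhead}: it is a product of independent $\operatorname{Beta}(a_i,m/2)$ variables with $a_i=(d-m-i+1)/2$ for $i\in[m]$.
For $\ell:=\lceil d/8\rceil\leq a_i/2$, the moment of order $-\ell$ of the $i$th factor is $\prod_{l=1}^\ell(1+\frac{m/2}{a_i-l})\leq e^{m/2}$.
Hence,
\begin{equation}
\label{eq.wilks}
X:=-\tfrac d8\log(1-\rho^2)
\qquad\text{satisfies}\qquad
\E e^X\leq e^{m^2/2},\qquad\rho^2\leq8X/d.
\end{equation}
We will also use that a nonnegative variable with $\E e^X\leq e^b$ is stochastically dominated by $b$ plus a standard exponential variable, and so $\E X^j\leq(b+j)^j$.

(i)
Put $b:=m^2/2+\log(20Q)$.
Since $n\geq1$ and $C$ is large, the hypothesis implies $d\geq16m$ and $d\geq b$.
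Fix a query $\phi$, and let $\mathcal{U}$ be the set of $U$ with $\E_U\phi-\E_0\phi>n^{-1/2}$.
Suppose $\mathcal{U}$ has probability at least $1/(20Q)$, and draw $U,U'$ independently conditioned on $\mathcal{U}$.
Then $\E e^X\leq e^b$.
Let $\bar\mu$ be either class-conditional distribution of the mixture of $\mathbb{P}_U$ over $\mathcal{U}$.
By~\eqref{eq.overlap},
\begin{align*}
\sum_{\alpha\neq0}\Big(\int h_\alpha\,d\bar\mu\Big)^2
&\leq e^{R^2/2}\,\E\sum_{j>k}\binom{m+j-1}{j}\rho^j
\leq e^{R^2/2}\binom{m+k}{k+1}\E\frac{\rho^{k+1}}{(1-\rho)^m}\\
&\leq e^{R^2/2}2^{2m+k}\big(\E(8X/d)^{k+1}\big)^{1/2}\big(\E e^{16mX/d}\big)^{1/2}\\
&\leq e^{R^2/2}2^{2m+k}e^{8m}\Big(\frac{8(b+k+1)}{d}\Big)^{(k+1)/2}\leq\frac1n.
\end{align*}
The second inequality splits each multi-index into one of degree $k+1$ and a remainder, and the last line uses Jensen's inequality.
Thus, $F:=\sum_\alpha(\int h_\alpha\,d\bar\mu)h_\alpha$ converges in $L^2(\gamma)$, with $\|F-1\|_\gamma\leq n^{-1/2}$.
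The measures $F\gamma$ and $\bar\mu$ have finite exponential moments and equal polynomial moments, so they coincide.
By Cauchy--Schwarz, the mean of $\phi$ under the mixture exceeds $\E_0\phi$ by at most $n^{-1/2}$.
This contradicts the definition of $\mathcal{U}$.

The same argument applies to $-\phi$.
Fix the algorithm's internal randomness, and let the oracle answer $\E_0\phi$ whenever this answer is valid.
By a union bound, it does so on all $Q$ queries with probability at least $0.9$ over $U$.
In that event, the output is a projection $P$ that does not depend on $U$.
This projection satisfies $\E\tr(PUU^\top)\leq r^2/d$, and Markov's inequality finishes the proof.

(ii)
Expand in the orthonormal basis $\prod_{i\in[n]}\sqrt2\,\mathbf{1}_{y_i=a_i}h_{\alpha_i}(x_i)$ of $L^2(\mathbb{P}_0^{\otimes n})$.
Writing $A_j^a$ for the tensors of class $a$, the squared advantage equals
\[
\E_{U,U'}\sum_{1\leq j_1+\cdots+j_n\leq D}\ \prod_{i\in[n]}\frac12\sum_{a\in[2]}\langle U^{\otimes j_i}A^a_{j_i},U'^{\otimes j_i}A^a_{j_i}\rangle,
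\]
where $U,U'$ are independent and uniform.
A term vanishes unless each $j_i$ is zero or exceeds $k$.
At most $2^jn^{j/(k+1)}$ such terms have total degree $j$, and by~\eqref{eq.overlap}, each is at most $(me^{R^2/2}\rho)^j$.
Finally, \eqref{eq.wilks} gives $\E\rho^j\leq(8(m^2+D)/d)^{j/2}$ for $j\leq D$.
\end{proof}

\section{Projection factor recovery with unknown noise}

Theorem~12 in~\cite{MMV} allows arbitrary noise, provided that every signal point is observed with exactly the same set of noise vectors.
We now show that independence is enough.
Since there is no known reference distribution, we compare the conditioned classes to each other.

\begin{theorem}
\label{thm.general}
Fix a signal with $\Sig>0$ and a number $B$, and put $k:=\lceil CR\sqrt{r/\Sig}\,\rceil$.
In Problem~\ref{prob.pfr}, let $g$ be any random vector in $T^\perp$ that is independent of the signal and satisfies $\E\langle u,g\rangle^{2k}\leq B$ for every unit vector $u$.
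Then $\Pi$ can be recovered to accuracy $\epsilon$, with probability at least $0.9$, from $O(\epsilon^{-2}d^{2k})$ samples in polynomial time.
\end{theorem}

The size of the noise affects only the implicit constant, and the exponent is $O(rR/\Delta)$ when $\Sig=\Delta^2/r$.
This order is optimal for statistical queries and low-degree polynomials.
Indeed, for every $k\geq\max\{r,2\}$, the lattice construction in Theorem~\ref{thm.designs}(ii) and Lemma~\ref{lem.gadget} give a signal with $R\leq C\sqrt k$ and $\Sig\geq cr/k$.
It satisfies $R\sqrt{r/\Sig}\leq Ck$, and by Theorem~\ref{thm.lower}, it requires sample size at least $d^{k/2}$ for large $d$, even when the noise is Gaussian.

\begin{proof}[Proof of Theorem~\ref{thm.general}]
Put $s=\zeta=\Sig/2$, and choose $p$ so that the signal is $(s,\zeta,p)$-regular.
Newman and Shapiro~\cite{NS} proved that every $1$-Lipschitz function on the ball of radius $R$ in $\R^m$ is uniformly within $CmR/k$ of a polynomial of degree at most $k$.
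Let $\mu,\nu$ be probability measures on this ball, with $m\leq r$ and with supports at distance at least $\sqrt{sm}$.
Approximating $\dist(\cdot,\supp\mu)$ shows that their moments of degree at most $k$ cannot all agree.
By compactness, there is a $\tau>0$ such that for every such pair, the cumulant tensors of some order $j\leq k$ differ by at least $\tau$ in Frobenius norm.

For the rest of the proof, constants may depend on the signal, $r$ and $B$.
Suppose we have a projection $P$ with $\|(I-\Pi)P\|\leq\delta\leq cd^{-k/2}$, and define $V$ and $W$ as in Lemma~\ref{lem.fibers}.
Take an $\eta$-net, of bounded size, of the ball of radius $R$ in $\operatorname{im}P$.
For each label $a$, net point $v$, and $0\leq j\leq k$, compare
\[
\E\big[\mathbf{1}_{y=a}w_v(x)((I-P)x)^{\otimes j}\big]
\qquad\text{with}\qquad
\E\big[\mathbf{1}_{y=a}w_v(t)(\Pi_Wt+g)^{\otimes j}\big].
\]
Recall that the injective norm of a tensor is its largest value on unit vectors.
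We have $\Pi_Wt+g=(I-\Pi_V)x$, $\|P-\Pi_V\|\leq\delta$, and $\E\|Pg\|^2\leq C\delta^2$.
By H\"older's inequality, the two tensors therefore differ by at most $C\delta$ in injective norm.
By Chebyshev's inequality, $Cd^k/\delta^2$ fresh samples estimate all of the left-hand tensors to within $\delta$ in Frobenius norm, with probability at least $1-1/(10(r+1))$.

Discard each pair $(a,v)$ whose estimated mass ($j=0$) is below $p/2$.
For the others, normalize the estimated moments and convert them to cumulants.
Cumulants are fixed linear combinations of tensor products of moments, so the error remains at most $C\delta$ in injective norm.
Under each right-hand weight, $g$ keeps its distribution and stays independent of $\Pi_Wt$.
Its cumulants therefore cancel when we subtract the cumulants of two retained pairs.
Thus, each estimated difference $\hat D$ of order $j$ is within $C\delta$ in injective norm of a tensor $D\in W^{\otimes j}$.
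In Frobenius norm, the error is at most $\epsilon':=Cd^{k/2}\delta$, which is as small a constant as we please.

If $\rank P=\dim T$, then $W=\{0\}$, and so every $\|\hat D\|_F$ is less than $\tau/2$.
If $\rank P<\dim T$, then Lemma~\ref{lem.fibers} shows that some $\|\hat D\|_F$ is at least $\tau/2$.
We stop in the first case.
In the second, flatten this $\hat D$ to a matrix with $d$ rows, contract its first index with a leading left singular vector, and repeat until one index remains.
Since $\dim W\leq r$, each contraction takes a Frobenius norm $b$ to at least $b/\sqrt r-2\epsilon'$.
The result is a vector $u\in\ker P$ with $\|u\|\geq c$.
By the injective norm bound, $u$ is within $C\delta$ of the corresponding contraction of $D$, which lies in $W$.
Hence, $P':=P+uu^\top/\|u\|^2$ is a projection of larger rank with $\|(I-\Pi)P'\|\leq C\delta$.

Starting from $P=0$ and $\delta=c\epsilon d^{-k/2}$, we stop within $r+1$ rounds with $\|P-\Pi\|\leq\epsilon$.
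\end{proof}

\section{Discussion}

We reduced the worst-case complexity of projection factor recovery in Gaussian noise to a geometric question about how far apart two designs can be, and we estimated the answer in every regime.
Several questions remain.

First, our lower bounds concern statistical queries and low-degree polynomials, not all algorithms.
Some restriction is needed, since lattice basis reduction can beat such bounds when the hidden distribution is discrete and the samples have very high precision~\cite{DK,ZSWB}.
Can the threshold at $2$ in Corollary~\ref{cor.two} be derived from a standard cryptographic assumption, for signals with a density?

Second, the bounds in Theorem~\ref{thm.designs} match up to constants for $k\geq cr$, but for $C\leq k\ll r$ they determine $2-s_k(r)$ only up to a factor of $\sqrt{\log(r/k)}$.
This gap resembles the one between the linear programming and Gilbert--Varshamov bounds for codes.
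We also do not know the asymptotic value of $ks_k(r)$ for any fixed $r\geq2$.

Finally, our algorithms use the independence of the noise in an essential way, whereas SqueezeFit can only gain from additional points that respect the margin.
It would be interesting to find a convex relaxation of~\eqref{eq.minrank} that has this monotonicity and reaches the thresholds $s_k(r)$.

\end{document}
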